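\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\bias}{\operatorname{bias}}
\allowdisplaybreaks

\title{Estimating R\'enyi Functionals of Vanishing Densities:\\
Localization, Approximation, and Exact Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of estimating $\int f_1^{\alpha_1}\cdots f_q^{\alpha_q}$ from $n$ samples of each of $q$ densities on $[0,1]^d$ that are $s$-H\"older and may vanish. Such integrals define the R\'enyi and Tsallis entropies and the Hellinger distance. Suppose that the exponents are positive, and let $\alpha$ be the smallest one that is not an integer. For every $s>0$, the root-mean-square risk has exact order $\varepsilon_n^\alpha+n^{-4s/(4s+d)}+n^{-1/2}$, where $\varepsilon_n=(\log n/n)^{s/(s+d)}/\log^2n$. Hence the parametric rate is attainable if and only if $\alpha>1/2$ and $s\ge d/\min\{4,2\alpha-1\}$. For H\"older densities on $\RR^d$, with no tail condition, the $L^\alpha$ norm of non-integer order $\alpha>1$ has minimax risk of exact order $\varepsilon_n^{1-1/\alpha}+n^{-1/2}$. This settles, for H\"older classes, the non-integer case left open by the work of Goldenshluger and Lepski. The main tool is a construction of stable polynomial-reproducing kernels on sets of arbitrary shape, which lets us estimate a density near its zeros using only observations from places where it is small.
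\end{abstract}

\section{Introduction}

Many information measures used in machine learning are integrals of powers of densities. Given $n$ independent observations from each of the densities $f_1,\ldots,f_q$, we consider the estimation of
\begin{equation}\label{eq:T}
 T(f_1,\ldots,f_q):=\int\prod_{i=1}^q f_i(x)^{\alpha_i}\dd x,
 \qquad \alpha_1,\ldots,\alpha_q>0.
\end{equation}
The case $q=1$ gives the R\'enyi entropy $(1-\alpha)^{-1}\log\int f^\alpha$ and the norm $\|f\|_\alpha$. The case $q=2$ gives the squared Hellinger distance $2-2\int\sqrt{f_1f_2}$ and the Chernoff coefficients $\int f_1^\alpha f_2^{1-\alpha}$.

For densities of smoothness $s$ in dimension $d$, the classical benchmark is
\begin{equation}\label{eq:classical}
 n^{-4s/(4s+d)}+n^{-1/2},
\end{equation}
which is parametric once $s\ge d/4$ \cite{BR,BM}. The theory behind it requires a smooth integrand. For a non-integer power, this is usually arranged by assuming that the density is bounded away from zero. That assumption excludes separated clusters, empty regions, and every density on the whole space.

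Removing it creates two difficulties. First, $t^\alpha$ is singular at zero, and it is not clear when the singularity affects the rate. Second, a nonnegative function of smoothness $s>2$ can be very small on a thin, curved set and much larger just beside it. A kernel estimate on that set then inherits the noise of its surroundings. We resolve both difficulties and obtain the exact minimax rates, including logarithmic factors.

\subsection{Main Results and Contributions}

\paragraph{Localization near the zero set.}
We prove that every set, whatever its shape, supports stable kernels that reproduce polynomials at most of its points. If the kernels may have height $O(1/v)$, the exceptional points have total volume less than $4v$. Applying this to estimated sublevel sets lets us resolve a density one order of magnitude at a time (Section~\ref{sec:loc}). No condition is imposed on its zero set or on the ratios $\partial^\nu f/f$.

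\paragraph{Exact rates on the cube.}
Let $\alpha$ be the smallest non-integer exponent in \eqref{eq:T}, and put
\[
 \varepsilon_n:=\Bigl(\frac{\log n}{n}\Bigr)^{s/(s+d)}\frac1{\log^2n}.
\]
Theorem~\ref{thm:cube} shows that, for all $s>0$ and $d\ge1$, the minimax risk over H\"older balls on $[0,1]^d$ is of order
\[
 \varepsilon_n^{\alpha}+n^{-4s/(4s+d)}+n^{-1/2}.
\]
The threshold $s\ge d/4$ therefore survives the removal of the positivity assumption exactly when $\alpha\ge5/2$. The whole rate \eqref{eq:classical} survives for every $s$ exactly when $\alpha>4$.

\paragraph{Implications for norms on the whole space.}
For non-integer $\alpha>1$ and H\"older densities on $\RR^d$, Theorem~\ref{thm:whole} gives the exact orders
\[
 \varepsilon_n^{\alpha-1}+n^{-4s/(4s+d)}+n^{-1/2}
 \quad\text{for }\int f^\alpha,
 \qquad
 \varepsilon_n^{1-1/\alpha}+n^{-1/2}
 \quad\text{for }\|f\|_\alpha.
\]
To our knowledge, upper bounds with the optimal power of $n$ were not previously available in this generality on either domain.

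\subsection{Related Work}

\paragraph{Smooth Functionals and R\'enyi Estimation.}
The rate \eqref{eq:classical} originates in \cite{BR,BM}. Cubic functionals and higher integer powers are treated in \cite{KP,TLRV}. From this literature we take the expansion around a pilot estimate and the use of different resolutions for different terms. Krishnamurthy et al.~\cite{KKPW} study \eqref{eq:T} for two densities bounded away from zero. Nearest-neighbor estimators are analyzed in \cite{LPS,PPS}. Berrett and Samworth \cite{BS} obtain efficient estimators for densities that may be small, under conditions that control derivatives relative to the density.

\paragraph{Nonsmooth Functionals.}
Polynomial approximation and its dual, moment matching, were developed for functional estimation in \cite{LNS,CL,JVHW,WY}. We use both, together with the division into smooth and nonsmooth regimes from \cite{JVHW,WY}. For R\'enyi entropy of discrete distributions, see \cite{AOST} and the recent papers \cite{Wang,AK}.

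The closest work in the density model is Han et al.~\cite{HJWW}. They find the minimax rate for Shannon entropy over $L^r$-based Lipschitz balls with $s\le2$ and $2\le r<\infty$, and prove a lower bound of order $\varepsilon_n$ over H\"older balls. Their estimator needs a nonnegative kernel, which causes the restriction $s\le2$; see also \cite{PR}. Moment-matching priors with small low-order moments appear in \cite{HJWW,HJM}. We give an explicit construction of such priors.

\paragraph{Norms of a Density.}
Goldenshluger and Lepski \cite{GL1} prove lower bounds for estimating $\|f\|_\alpha$ over anisotropic Nikolskii classes on $\RR^d$ and show that integer and non-integer orders behave differently. Their companion paper \cite{GL2} constructs rate-optimal estimators for integer orders only. In the isotropic H\"older case, we supply an optimal estimator for every non-integer order and identify the logarithmic factor.

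\subsection{Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:loc} constructs the kernels and localizes the densities. Section~\ref{sec:poly} approximates powers by polynomials in several resolutions. Section~\ref{sec:est} defines and analyzes the estimators. Sections~\ref{sec:cube} and~\ref{sec:whole} give the rates on the cube and on $\RR^d$. The longer proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\subsection{H\"older Densities and Minimax Risk}

Let $\Omega$ be $[0,1]^d$ or $\RR^d$. The class $\mathcal H(\Omega)$ consists of the probability densities on $\Omega$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $R$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $R$. The $q$ samples are independent, and
\[
 \mathcal R_n(T;\Omega):=\inf_{\widehat T}\ \sup_{f_1,\ldots,f_q\in\mathcal H(\Omega)}
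 \bigl(\EE(\widehat T-T)^2\bigr)^{1/2}.
\]
At least one exponent is not an integer, and $\alpha$ denotes the smallest such exponent. On $\RR^d$ we take $q=1$ and $\alpha>1$. We write
\[
 p:=\frac ds,\qquad L:=\log n,\qquad \tau:=(L/n)^{1/(1+p)},\qquad
 \varepsilon_n=\tau/L^2,\qquad
 r_n(a):=\varepsilon_n^a+n^{-4/(4+p)}+n^{-1/2}.
\]
Constants, including those in $\lesssim$ and $\asymp$, depend only on $s,d,R$ and the exponents, and $n$ is sufficiently large. We fix a small constant $0<\gamma<\min\{1,p\}/4$. Finitely many further upper bounds on $\gamma$, depending only on $p$ and the exponents, arise below. The volume of a set $A$ is $|A|$.

\subsection{Poisson Sampling and Discretization}

The functional lies in a fixed interval $[0,C]$, to which we clip every final estimate. Events of probability $O(n^{-2})$ can therefore be ignored. Keeping a $\operatorname{Poisson}(n/2)$ number of observations is possible with probability $1-e^{-cn}$, and splitting them at random produces independent Poisson processes. Our rates change by a constant factor when $n$ does. For the upper bounds we may thus assume that each density $f$ comes with four independent Poisson processes $\Xi^0,\Xi^1,\Xi^2,\Xi^3$ of intensity $nf$.

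Partition $\Omega$ into dyadic cubes of side $\asymp n^{-C_*}$, called \emph{pixels}, and let $\bar f$ be the pixelwise average of $f$. If $C_*$ is large, then $\|f-\bar f\|_\infty$ and the change in $T$ caused by averaging are smaller than any prescribed power of $1/n$. On $\RR^d$, this follows from $\int f^\alpha-\int\bar f^\alpha=\int f(f^{\alpha-1}-\bar f^{\alpha-1})$. We therefore estimate $T(\bar f_1,\ldots,\bar f_q)$. All sets in the construction are unions of pixels, and we identify a point $x$ with its pixel.

\subsection{Unbiased Estimation of Polynomials}

Let $\Xi$ be a Poisson process with finite intensity $nf$. For bounded functions $K_1,\ldots,K_r$, put $z_a:=\int K_af$. Estimate the monomial $z_{a_1}\cdots z_{a_k}$ by
\[
 n^{-k}\sum K_{a_1}(X_1)\cdots K_{a_k}(X_k),
\]
where the sum is over ordered $k$-tuples of distinct points of $\Xi$. Extending linearly defines an estimator $\widehat P$ for every real polynomial $P$. Several independent processes are treated as one process on a disjoint union.

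Let $\mathsf D_yF$ be the change in a statistic $F$ when the point $y$ is added. For square-integrable $F$, the Fock-space identity and the Poincar\'e inequality \cite[Chapter~18]{LP} state that
\begin{align}
 \EE F^2&=\sum_{k\ge0}\frac{n^k}{k!}\int(\EE\,\mathsf D_{y_1}\cdots\mathsf D_{y_k}F)^2\prod_{i=1}^kf(y_i)\dd y_i,\label{eq:fock}\\
 \operatorname{Var}F&\le n\int\EE(\mathsf D_yF)^2f(y)\dd y.\label{eq:poincare}
\end{align}

\begin{lem}[Moments of polynomial estimators]\label{lem:poisson}
Let $Z$ be a centered, circularly symmetric complex Gaussian vector with $\EE Z_a\overline{Z_b}=n^{-1}\int K_aK_bf$. Then
\[
 \EE\widehat P=P(z),\qquad
 \mathsf D_y\widehat P=\frac1n\sum_aK_a(y)\,\widehat{\partial_aP},\qquad
 \EE\widehat P^2=\EE|P(z+Z)|^2.
\]
\end{lem}

\begin{proof}
The first identity is the factorial moment formula. The second is immediate for monomials. By these two identities, the $k$th term of \eqref{eq:fock} equals
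\[
 \frac1{k!\,n^k}\Bigl\|\sum_{a_1,\ldots,a_k}\partial_{a_1}\cdots\partial_{a_k}P(z)\,
 K_{a_1}\otimes\cdots\otimes K_{a_k}\Bigr\|_{L^2(f^{\otimes k})}^2.
\]
By Wick's formula, this is the second absolute moment of the part of $P(z+Z)$ of degree $k$ in $Z$. Parts of different degrees are orthogonal.
\end{proof}

We will also use $\|Z_a\|_{2k}\le\sqrt k\,\|Z_a\|_2$, which follows from $\EE|Z_a|^{2k}=k!\,\|Z_a\|_2^{2k}$.

\section{Localization of Smooth Densities}\label{sec:loc}

\subsection{Reproducing Kernels on Arbitrary Sets}

Let $\mathcal P$ be the space of polynomials on $\RR^d$ of degree less than $s$. Fix an integer $D\ge\dim\mathcal P$ that also bounds the absolute value of the kernel of the orthogonal projection of $L^2([0,1]^d)$ onto $\mathcal P$.

\begin{defi}[Deep points]
Let $A$ be a finite union of pixels and $v>0$. A pixel $x\subset A$ is \emph{$v$-deep in $A$} if some function $K$ supported on $A$ satisfies
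\[
 \int K\pi=\bar\pi(x)\quad\text{for all }\pi\in\mathcal P,\qquad
 \|K\|_1\le D,\qquad\|K\|_\infty\le D/v.
\]
\end{defi}

If $A$ is a cube and $|A|\ge v$, every pixel is $v$-deep: average the rescaled projection kernel over $x$. For a general set, only a small volume of pixels can fail to be deep.

\begin{lem}[Most points are deep]\label{lem:deep}
For every $A$ and $v$, the pixels that are not $v$-deep in $A$ have total volume less than $4v$.
\end{lem}

The proof combines maximal-volume bases, as in barycentric spanners \cite{AwK}, with the leave-one-out symmetry familiar from sample compression \cite{FW}.

\begin{proof}
Let $E$ be the union of these pixels, and suppose that $|E|\ge4v$. Let $\Phi(x)$ be the vector of averages over $x$ of a basis of $\mathcal P$. Draw independent uniform pixels $Y_0,\ldots,Y_{2D-1}$ from $E$. Among the vectors $\Phi(Y_i)$, choose a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of at most $D$ basis vectors with coefficients in $[-1,1]$.

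At least half of the vectors are outside the basis. By symmetry, $\Phi(Y_0)$ is such a combination of the other vectors with probability at least $1/2$. Hence there are a fixed pixel $x\subset E$ and an event $G$ with $\PP(G)\ge1/2$ on which
\[
 \Phi(x)=\sum_{i=1}^{2D-1}c_i\Phi(Y_i),\qquad|c_i|\le1,\qquad\sum_i|c_i|\le D.
\]
For pixels $y\subset E$, define
\[
 K(y):=\frac1{|E|\,\PP(G)}\sum_{i=1}^{2D-1}\EE[c_i\mathbf 1_G\mid Y_i=y],
\]
and set $K=0$ elsewhere. Then $\int K\pi=\bar\pi(x)$ for $\pi\in\mathcal P$, $\|K\|_1\le D$, and $\|K\|_\infty\le4D/|E|\le D/v$. Thus $x$ is $v$-deep, a contradiction.
\end{proof}

\subsection{Kernels at a Prescribed Density Level}

Let $j_*$ be the largest integer with $2^{-j_*s}\ge\tau$, and put
\[
 \eta:=2^{-s}/16,\qquad m_j:=B2^{-js}\quad(0\le j\le j_*+1),
\]
where $B$ is a large constant. Thus $m_0\asymp1$, $m_{j_*}\asymp\tau$, and $j_*\lesssim L$.

A \emph{root system} for $f$ is a finite family of disjoint dyadic cubes with sides between $2^{-j_*}$ and $1$ and total volume at most $n$, such that $f\le m_j$ on every root of side $2^{-j}$. Let $\mathcal X_j$ be the union of the roots of side at least $2^{-j}$, and let $V_j:=|\mathcal X_j|$. On $[0,1]^d$ there is a single root, the cube itself, and $V_j=1$. Other root systems are needed only in Section~\ref{sec:whole}.

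Fix $j$, a set $A\subset\mathcal X_j$, and a parameter $\lambda>0$, which plays the role of a local sample size. Put $v:=\lambda/(nm_j)$. Every $\lambda$ used below exceeds a fixed power of $1/n$, so we may assume that $v$ exceeds $D$ times the volume of a pixel.

For $x\in A$, take the smallest dyadic cube $Q\ni x$ of side $h(x)\le2^{-j}$ such that $x$ is $v$-deep in $A\cap Q$. Let $K_\lambda(x,\cdot)$ be a corresponding kernel, and define
\[
 z_\lambda(x):=\frac1{m_j}\int K_\lambda(x,y)f(y)\dd y,\qquad
 \beta_\lambda(x):=\frac{C_0h(x)^s}{m_j},\qquad
 b(\lambda,m):=\Bigl(\frac{\lambda}{nm^{1+p}}\Bigr)^{1/p}.
\]
Set $\beta_\lambda(x)=\infty$ if there is no such cube. The kernel and $\beta_\lambda$ depend on $A$ but not on $f$, and $\beta_\lambda$ is nondecreasing in $\lambda$. The constant $C_0$ comes from Taylor's theorem. We take $B\ge C_0/\eta$, so that $\beta_\lambda\le\eta$ whenever it is finite.

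\begin{lem}[Bias, noise, and overlap]\label{lem:system}
Suppose that $\bar f\le m_j$ on $A$.
\begin{enumerate}
\item[(a)] Where $\beta_\lambda<\infty$, we have $|z_\lambda-\bar f/m_j|\le\beta_\lambda$ and $(nm_j^2)^{-1}\int K_\lambda(x,\cdot)^2f\le2D^2/\lambda$.
\item[(b)] For every root $Q\subset\mathcal X_j$ and $0<t\le1$,
\[
 |\{x\in A\cap Q:\beta_\lambda(x)>t\}|\lesssim|Q|\,\bigl(b(\lambda,m_j)/t\bigr)^p.
\]
\item[(c)] For every $E\subset\{\beta_\lambda<\infty\}$,
\[
 \Bigl\|\int_E|K_\lambda(x,\cdot)|\dd x\Bigr\|_2\lesssim\min\{V_j,L|E|\}^{1/2}.
\]
\end{enumerate}
\end{lem}

\subsection{Level-by-Level Localization}

We now construct sets $A_j$ on which $\bar f\le m_j$ with high probability. Split $\Xi^1$ into independent processes of intensities $n_jf$, where
\[
 n_j:=n(1-2^{-\gamma s})2^{-\gamma s(j_*-j)},\qquad0\le j\le j_*.
\]
Also put
\[
 l_*:=\lceil\log^2L\rceil,\qquad
 \widetilde\lambda_l:=L2^{-(2p+1)l}\quad(0\le l\le l_*),\qquad
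 w(m):=(\tau/m)^{1+p-\gamma}.
\]
Start from $A_0:=\mathcal X_0$. Stage $j$ uses the kernels of the set $A_j$ and has three steps.
\begin{enumerate}
\item For $t\in\{\eta,\eta/2,\eta/4,\ldots\}\cap[1/n,1]$, let $\lambda(t):=C_1L(n/n_j)t^{-2}$, with $C_1\ge1$ large. Let $u_j(x)$ be the smallest such $t$ with $\beta_{\lambda(t)}(x)\le t$, or $\infty$ if there is none.
\item Call $x\in A_j$ \emph{resolved} if $u_j(x)<\infty$ and $\beta_{\widetilde\lambda_l}(x)\le4^{-l}$ for all $l\le l_*$. For resolved $x$, define the pilot estimate
\[
 g_j(x):=n_j^{-1}\sum_XK_{\lambda(u_j(x))}(x,X),
\]
summing over the process of intensity $n_jf$.
\item If $j<j_*$, let $A_{j+1}$ consist of the resolved points with $g_j\le m_{j+1}/2$ and the roots of side $2^{-j-1}$.
\end{enumerate}
The \emph{level} of $x$ is the last stage $j$ at which it is resolved. We write $g=g_j$ and $u=u_j$ at that level. The point is \emph{regular} if $g>m_{j+1}/2$ and \emph{singular} otherwise.

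\begin{prop}[Localization]\label{prop:loc}
Choose $C_1$ and then $B$ sufficiently large. Every point of every root has a level. With probability $1-O(n^{-2})$, the following hold for all $j$.
\begin{enumerate}
\item[(a)] We have $\bar f\le m_j$ on $A_j$. At points of level $j$, $|g-\bar f|\le2um_j$ and $\beta_L\le u\le\eta$.
\item[(b)] For $0<t\le\eta$, the points of level $j$ with $u>t$ have volume $\lesssim V_jw(m_j)t^{-p-2}$.
\item[(c)] The singular points of level $j$ have volume $\lesssim V_jw(m_j)$.
\end{enumerate}
\end{prop}

\begin{remark}
At a regular point, the pilot has small relative error and a Taylor expansion applies. At a singular point, we only use $0\le\bar f\le m_j$. Part (c) shows that singular points are rare unless $m_j$ is close to $\tau$.
\end{remark}

\section{Polynomial Approximation of Powers}\label{sec:poly}

A polynomial of degree $\asymp L$ approximates $t^a$ on $[0,1]$ with error $O(L^{-2a})$. To use this accuracy, its argument needs a small smoothing bias. However, inserting one fine-resolution kernel into a polynomial of such high degree gives too large a variance bound. We instead expand in the differences between successive resolutions and allow only low powers of the fine differences.

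\begin{lem}[Multiresolution approximation]\label{lem:poly}
Let $a>0$ be a non-integer and $\gamma'>0$. There is a real polynomial $P_a(z_0,\ldots,z_{l_*})$ with the following properties whenever $t\in[0,1]$ and $|z_l-t|\le4^{-l}$ for all $l$.
\begin{enumerate}
\item[(a)] $|P_a(z)-t^a|\le C_{a,\gamma'}L^{-2a}$.
\item[(b)] Let $Z$ be a centered, circularly symmetric complex Gaussian vector with $\EE|Z_l|^2\le2D^2/\widetilde\lambda_l$. Then $P_a(z+Z)$ and every $\partial_lP_a(z+Z)$ have $L^2$ norm at most $n^{\gamma'}$.
\end{enumerate}
For a positive integer $a$, the same holds with any fixed negative power of $L$ in (a).
\end{lem}

\section{Statistical Estimation on the Localized Sets}\label{sec:est}

Run the localization separately for each density. If $\alpha_i$ is an integer, stop after stage $0$ and declare every point regular for $f_i$. From now on we condition on $\Xi^0$ and $\Xi^1$ and assume the conclusions of Proposition~\ref{prop:loc}.

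Group the points by their $q$ levels and by the first density, if any, for which they are singular. This gives $O(L^q)$ \emph{strata}. A stratum is \emph{regular} if its points are regular for all densities, and \emph{singular} otherwise. For a stratum $E$, let $m^{(i)}$ be the value of $m_j$ at the level of $f_i$, and put
\[
 M:=\prod_i(m^{(i)})^{\alpha_i},\qquad\mu:=\min_im^{(i)},\qquad
 T_E:=\int_E\prod_i\bar f_i^{\alpha_i}.
\]
Let $V:=1$ on the cube, and $V:=V_j$ for a stratum of level $j$ on $\RR^d$. We write $z^{(i)}_\lambda$ for the kernel averages of $f_i$ at its own level. Polynomials in these quantities are estimated from the processes $\Xi^2$. The final estimator is the sum of the stratum estimators below.

\subsection{Singular Strata}

Use Lemma~\ref{lem:poly} with $\gamma'=\gamma/(2q)$, and define
\[
 P_x:=\prod_iP_{\alpha_i}\bigl(z^{(i)}_{\widetilde\lambda_0}(x),\ldots,z^{(i)}_{\widetilde\lambda_{l_*}}(x)\bigr),
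 \qquad\widehat T_E:=M\int_E\widehat{P_x}\dd x.
\]

\begin{prop}[Error on a singular stratum]\label{prop:sing}
As an estimator of $T_E$,
\[
 |\bias\widehat T_E|\lesssim ML^{-2\alpha}|E|,\qquad
 \sd\widehat T_E\lesssim n^\gamma M\sqrt{|E|/(n\mu)}.
\]
\end{prop}

\subsection{Regular Strata}

Put $\xi_i:=(\bar f_i-g_i)/m^{(i)}$, where $g_i$ is the pilot for $f_i$. Then $|\xi_i|\le2\eta$, and $g_i>8\eta m^{(i)}$ when $\alpha_i$ is not an integer. The binomial series gives
\begin{equation}\label{eq:series}
 \prod_i\bar f_i^{\alpha_i}=\sum_{\nu\in\mathbb N_0^q}c_\nu\xi^\nu,
 \qquad|c_\nu|\lesssim M(8\eta)^{-|\nu|},
\end{equation}
with coefficients determined by the pilots. For an integer exponent the series is finite, so no lower bound on $g_i$ is needed.

Let $k_*:=\lceil\sqrt L\rceil$, and let $\Lambda\ge1$ be a tuning parameter bounded by a fixed power of $n$. For a term of order $k=|\nu|\in[2,k_*]$, put
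\[
 \lambda_k:=2D^2\eta^{-2}k\Lambda^{-2/(k-1)},\qquad
 \theta_i:=z^{(i)}_{\lambda_k}-g_i/m^{(i)}.
\]
We replace $\xi^\nu$ by its linearization at $\theta$,
\begin{equation}\label{eq:linear}
 G_\nu(\theta,\xi):=(1-|\nu|)\theta^\nu+\sum_i\nu_i\theta^{\nu-e_i}\xi_i.
\end{equation}
For $|\nu|\le1$, this equals $\xi^\nu$ and involves no $\theta$. In general it is affine in $\xi$, so $\xi$ needs no smoothing. Let $\widehat\xi_i$ be obtained by replacing $\bar f_i$ with the unbiased pixel histogram of $\Xi_i^3$, and define
\[
 \widehat T_E:=\int_E\sum_{|\nu|\le k_*}c_\nu
 \Bigl[(1-|\nu|)\widehat{\theta^\nu}+\sum_i\nu_i\widehat{\theta^{\nu-e_i}}\,\widehat\xi_i\Bigr]\dd x.
\]
To state its bias, set $\lambda_*:=L\Lambda^{-2/k_*}$, $\rho:=\min\{2,3p/4\}$, $w=w(\mu)$, and
\begin{align*}
 \mathcal B_1(\mu,\Lambda)&:=b(\lambda_*,\mu)^\rho+2^{-k_*}w^{3/4},\\
 \mathcal B_2(\mu,\Lambda)&:=b(\Lambda^{-2},\mu)^2+b(\Lambda^{-1},\mu)^2w^{\frac1{p+2}}
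 +b(\lambda_*,\mu)^2w^{\frac2{p+2}}+2^{-k_*}w^{3/4}.
\end{align*}

\begin{prop}[Error on a regular stratum]\label{prop:reg}
As an estimator of $T_E$,
\[
 |\bias\widehat T_E|\lesssim MV\mathcal B_1(\mu,\Lambda),\qquad
 \sd\widehat T_E\lesssim M\Lambda\sqrt{V/(n\mu)}.
\]
If $p\ge4$, the bias bound also holds with $\mathcal B_2$ in place of $\mathcal B_1$.
\end{prop}

\section{Minimax Rates on the Cube}\label{sec:cube}

\subsection{Bias--Variance Tradeoff across Levels}

The next lemma collects the sums needed to combine the strata. Its exponent $a$ will be $\alpha$ on the cube, and $\alpha-1$ or $1-1/\alpha$ on $\RR^d$. Write $\mathcal B=\mathcal B_1$ if $p<4$ and $\mathcal B=\mathcal B_2$ otherwise.

\begin{lem}[Summation over levels]\label{lem:sum}
Fix $a>0$, and let $\mu$ and $m$ range over $m_0,\ldots,m_{j_*}$. Put $\delta:=\varepsilon_n^a+n^{-1/2}$ and
$\Lambda_\mu:=\max\{1,\sqrt n\,r_n(a)\mu^{1/2-a+\gamma}\}$. For sufficiently small $\gamma$:
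\begin{enumerate}
\item[(a)] $\sum_\mu\mu^a\bigl[\mathcal B(\mu,\Lambda_\mu)+\Lambda_\mu(n\mu)^{-1/2}\bigr]\lesssim r_n(a)$.
\item[(b)] $\sum_\mu\mu^aL^{-2a}w(\mu)\lesssim\delta$.
\item[(c)] If $\mu\le m$, then $n^{2\gamma}\mu^a\sqrt{w(m)/(n\mu)}\lesssim\delta$.
\item[(d)] If $a<1$, then $\sum_\mu\mu^a\mathcal B_1(\mu,(B/\mu)^\gamma)\lesssim\delta$.
\end{enumerate}
\end{lem}

\subsection{The Exact Rate}

\begin{theorem}[Products of powers of H\"older densities]\label{thm:cube}
Let $s>0$, $d\ge1$, and $\alpha_1,\ldots,\alpha_q>0$, not all integers. Let $\alpha$ be the smallest non-integer exponent. There is $R_0(s,d)$ such that, for $R\ge R_0$,
\[
 \mathcal R_n(T;[0,1]^d)\asymp
 \Bigl(\frac{\log n}n\Bigr)^{\frac{\alpha s}{s+d}}(\log n)^{-2\alpha}
 +n^{-\frac{4s}{4s+d}}+n^{-\frac12}.
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:sum} with $a=\alpha$, and take $\Lambda=\Lambda_\mu$ on regular strata. The minimum defining $\mu$ is attained by a density with non-integer exponent, since the others stay at level $0$. Also $\sum_jm_j^{\alpha_i}\lesssim1$ for every $i$. Hence the sum of $M$ over strata with a given $\mu$ is $\lesssim\mu^\alpha$. By Proposition~\ref{prop:reg} and part (a), the absolute biases and standard deviations of the regular strata sum to $O(r_n(\alpha))$.

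Consider the strata whose first singular density is $f_i$, with $m^{(i)}=m$. They satisfy $M\lesssim\mu^\alpha\le m^\alpha$ and have total volume $\lesssim w(m)$, by Proposition~\ref{prop:loc}(c). Proposition~\ref{prop:sing} and part (b) bound the total singular bias by $O(r_n(\alpha))$. By part (c), each of the $O(L^q)$ singular standard deviations is $O(n^{-\gamma}r_n(\alpha))$. The triangle inequality in $L^2$ proves the upper bound. The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{cor}[R\'enyi entropy and Hellinger distance]
Let $R\ge R_0$. Over $\mathcal H([0,1]^d)$, the minimax risk for the R\'enyi entropy of any non-integer order $\alpha>0$ is of order $r_n(\alpha)$. The minimax risk for the squared Hellinger distance is of order $\varepsilon_n^{1/2}$.
\end{cor}

\begin{proof}
The integral $\int f^\alpha$ lies between $1$ and $R^{\alpha-1}$, and the logarithm is bi-Lipschitz on this interval. For the Hellinger distance, take $\alpha_1=\alpha_2=1/2$ and note that $r_n(1/2)\asymp\varepsilon_n^{1/2}$.
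\end{proof}

\subsection{Discussion: Dependence on the Order}

The following table gives the values of $s/d$ for which each term determines the rate. Here $\sigma_\alpha:=(4-\alpha)/(4\alpha-4)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Non-integer order & $\varepsilon_n^\alpha$ & $n^{-4s/(4s+d)}$ & $n^{-1/2}$\\
\midrule
$0<\alpha\le1/2$ & all & none & none\\
$1/2<\alpha\le5/2$ & $(0,\frac1{2\alpha-1})$ & none & $[\frac1{2\alpha-1},\infty)$\\
$5/2<\alpha<4$ & $(0,\sigma_\alpha)$ & $[\sigma_\alpha,\frac14)$ & $[\frac14,\infty)$\\
$\alpha>4$ & none & $(0,\frac14)$ & $[\frac14,\infty)$\\
\bottomrule
\end{tabular}
\end{center}
For example, the R\'enyi entropy of order $3/2$ is estimable at the parametric rate exactly when $s\ge d/2$. No amount of smoothness gives that rate for the squared Hellinger distance.

\section{Consequences for Densities on the Whole Space}\label{sec:whole}

On $\RR^d$, a density of height $m$ can occupy a volume of order $1/m$. This lowers the effective exponent from $\alpha$ to $\alpha-1$. In addition, $\int f^\alpha$ can be arbitrarily small, so the integral and the norm have different rates.

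\begin{theorem}[Non-integer norms of a density]\label{thm:whole}
Let $s>0$, $d\ge1$, and let $\alpha>1$ be a non-integer. For $R\ge R_0(s,d)$,
\begin{align*}
 \mathcal R_n\bigl(\|f\|_\alpha^\alpha;\RR^d\bigr)&\asymp\varepsilon_n^{\alpha-1}+n^{-4s/(4s+d)}+n^{-1/2},\\
 \mathcal R_n\bigl(\|f\|_\alpha;\RR^d\bigr)&\asymp\varepsilon_n^{1-1/\alpha}+n^{-1/2}.
\end{align*}
\end{theorem}

\begin{proof}[Sketch of proof]
A stopping rule based on $\Xi^0$ produces roots with $V_j\lesssim\min\{m_j^{-1},m_j^{-\alpha}\int f^\alpha\}$. We insert these volumes into Propositions~\ref{prop:sing} and~\ref{prop:reg}. Outside the roots, $f\lesssim\tau$, and we average a polynomial estimate of $f^{\alpha-1}$ over fresh observations. Appendices~\ref{app:whole} and~\ref{app:lower} contain the full proof.
\end{proof}

\section{Conclusion}

We have found the exact minimax rates for integrals of non-integer powers of H\"older densities, at every smoothness and without a lower bound on the densities. On the cube, the zeros add the single term $\varepsilon_n^\alpha$ to the classical rate. On $\RR^d$, the same construction gives the optimal rate for every non-integer norm. The shape of the zero set plays no role, because stable reproducing kernels exist at most points of any set.

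The estimators use $s$ and $R$. We have not treated adaptation to these parameters, negative exponents, or the general anisotropic Nikolskii classes of \cite{GL1}.

\appendix
\section{Proofs for Section~\ref{sec:loc}}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
(a) On the cube $Q$ defining $K_\lambda(x,\cdot)$, a Taylor polynomial $\pi\in\mathcal P$ satisfies $\sup_Q|f-\pi|\lesssim h(x)^s$. Reproduction gives
\[
 \Bigl|\int K_\lambda(x,\cdot)f-\bar f(x)\Bigr|\le(D+1)\sup_Q|f-\pi|\le C_0h(x)^s.
\]
The choice of pixels gives $f\le2m_j$ on $A$. Hence $\int K_\lambda^2f\le2m_j\|K_\lambda\|_1\|K_\lambda\|_\infty\le2D^2m_j/v$.

(b) Let $h$ be the largest dyadic number with $h\le2^{-j}$ and $C_0h^s\le tm_j$. Then $h^d\gtrsim(tm_j)^p$. A point with $\beta_\lambda>t$ is not $v$-deep in the intersection of $A$ with its dyadic cube of side $h$. By Lemma~\ref{lem:deep}, such points in the root $Q$ have volume at most $4v|Q|h^{-d}$, which is the claim. If $h$ is smaller than a pixel, this bound is trivial because $v>h^d$.

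(c) Let $E_h:=\{x\in E:h(x)=h\}$. The kernels reproduce constants, so $E_h$ is empty unless $h^d\ge v/D$. In particular, $h$ exceeds the side of a pixel. By minimality of $h(x)$ and Lemma~\ref{lem:deep}, applied to the children, $E_h$ meets each dyadic cube of side $h$ in volume at most $2^{d+2}v$. Consequently, $H_h(y):=\int_{E_h}|K_\lambda(x,y)|\dd x$ satisfies
\[
 \|H_h\|_\infty\le2^{d+2}D,\qquad\|H_h\|_1\le D|E_h|,\qquad\|H_h\|_2\lesssim|E_h|^{1/2}.
\]
Since $|E_h|\lesssim V_jvh^{-d}$ and $h^d\ge v/D$, the sum over $h$ is $\lesssim V_j^{1/2}$. There are $O(L)$ possible sides, so Cauchy--Schwarz also bounds it by a constant times $(L|E|)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
\emph{Step I: every point has a level.}
A root of side $2^{-j}$ is contained in $A_j$. We show that it is resolved at stage $j$. The definition of $j_*$ gives
\[
 nm_j2^{-jd}\ge BL,\qquad n_jm_j2^{-jd}\ge(1-2^{-\gamma s})BL.
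\]
For large $B$, the second inequality shows that the root has volume at least $\lambda(\eta)/(nm_j)$. Thus $\beta_{\lambda(\eta)}$ is finite on it, and $u_j\le\eta$. Next, a subcube of side $2^{-j-\lceil2l/s\rceil}$ has volume at least $2^{-d}2^{-jd}2^{-2pl}$. By the first inequality, this is at least $\widetilde\lambda_l/(nm_j)$ when $B\ge2^d$. Hence $\beta_{\widetilde\lambda_l}\le(C_0/B)4^{-l}\le4^{-l}$.

\emph{Step II: accuracy of the pilots.}
Condition on the stages before $j$, and assume that $\bar f\le m_j$ on $A_j$. The kernels and $u_j$ are then fixed. At a resolved point with $u_j=t$, the Poisson sum $g_j$ has variance at most $2D^2t^2m_j^2/(C_1L)$ and summands bounded by $Dt^2m_j/(C_1L)$. Bernstein's inequality gives
\[
 \PP(|g_j-\EE g_j|>tm_j)\le2\exp(-cC_1L/D^2).
\]
The bias is at most $tm_j$. The roots contain polynomially many pixels. For large $C_1$, we therefore have $|g_j-\bar f|\le2u_jm_j$ at all resolved points, except with probability $n^{-3}$. A point passed to $A_{j+1}$ then satisfies
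\[
 \bar f\le m_{j+1}/2+2\eta m_j\le m_{j+1}.
\]
The new roots satisfy this bound by definition, so induction applies. Finally, $\lambda(t)\ge L$ gives $\beta_L\le u$. This proves (a).

\emph{Step III: exceptional volumes.}
We have $n/n_j\lesssim(m_j/\tau)^\gamma$ and $L/(nm_j^{1+p})=(\tau/m_j)^{1+p}$. Hence $b(\lambda(t),m_j)^p\lesssim w(m_j)t^{-2}$. For $t$ in the grid, $u_j>t$ implies $\beta_{\lambda(t)}>t$, and Lemma~\ref{lem:system}(b) gives
\[
 |\{x\in A_j\cap Q:u_j>t\}|\lesssim|Q|\,w(m_j)t^{-p-2}
\]
in every root $Q\subset\mathcal X_j$. Rounding extends this to $2/n\le t\le\eta$. For $t<2/n$ it is trivial, since $w(m_j)\gtrsim1/n$. This proves (b).

By the same lemma, the unresolved points of $A_j\cap Q$ have volume at most a constant times
\[
 |Q|\Bigl(w(m_j)+(\tau/m_j)^{1+p}\sum_{l\ge0}2^{-(2p+1)l}4^{pl}\Bigr)\lesssim|Q|\,w(m_j).
\]
A singular point of level $j<j_*$ lies in $\mathcal X_j\cap A_{j+1}$ and is unresolved at stage $j+1$. Since $w(m_{j+1})\asymp w(m_j)$, part (c) follows. For $j=j_*$ it is trivial, because $w(m_{j_*})\asymp1$.
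\end{proof}

\section{Proofs for Section~\ref{sec:poly}}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
For integer $a$, take $P_a=z_{l_*}^a$. Its error is $O(4^{-l_*})$, and the norms in (b) are at most $C^{l_*}=n^{o(1)}$.

Otherwise let $N:=\lfloor cL\rfloor$, with $c\in(0,1)$ chosen below. By Bernstein's theorem \cite{Ber}, some polynomial $\pi$ of degree at most $N$ satisfies $|\pi(t)-t^a|\lesssim N^{-2a}$ on $[0,1]$. The Bernstein--Walsh inequality for an interval \cite[Section~5.5]{Ran} then gives
\begin{equation}\label{eq:walsh}
 |\pi(\zeta)|\lesssim\exp\bigl(CN\sqrt{\operatorname{dist}(\zeta,[0,1])}\bigr),\qquad\zeta\in\mathbb C.
\end{equation}
Put $\Delta_0:=z_0$ and $\Delta_l:=z_l-z_{l-1}$, so that $|\Delta_l|\le5\cdot4^{-l}$. Let
\[
 N_0:=N,\qquad N_l:=\lceil C'(N2^{-l}+\log N)\rceil\quad(1\le l\le l_*).
\]
Expand $\pi(z_{l_*})=\pi(\sum_l\Delta_l)$ in monomials in the $\Delta_l$. Define $P_a$ by keeping the monomials whose degree in each $\Delta_l$ is at most $N_l$.

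\emph{Approximation.}
For nonempty $S\subset\{1,\ldots,l_*\}$, let $R_S$ be the sum of the monomials whose degree in $\Delta_l$ exceeds $N_l$ for every $l\in S$. Keep the other variables at their actual values, and let $\Delta_l$, $l\in S$, range over the complex circles of radii $10\cdot4^{-l}$ about zero. The argument of $\pi$ stays within $16\sum_{l\in S}4^{-l}$ of $t$. Cauchy's estimates and \eqref{eq:walsh} give
\[
 |R_S|\lesssim\prod_{l\in S}e^{4CN2^{-l}}2^{-N_l}\le N^{-(2a+1)|S|}
\]
for large $C'$, with a constant independent of $S$. By inclusion--exclusion,
\[
 |P_a(z)-\pi(z_{l_*})|\lesssim(1+N^{-2a-1})^{l_*}-1\lesssim N^{-2a}.
\]
By \eqref{eq:walsh}, $\pi$ is bounded on the $N^{-2}$-neighborhood of $[0,1]$. Cauchy's estimate for $\pi'$ thus gives $|\pi(z_{l_*})-\pi(t)|\lesssim N^24^{-l_*}\lesssim N^{-2a}$. This proves (a).

\emph{Moments.}
For large $n$, we have $\sum_l(l+1)N_l\le CN$. Here and below, $C$ does not depend on $c$. Apply Cauchy's estimates on the polydisc with radii $4^{-l}$. Each retained coefficient is at most $e^{CN}\prod_l4^{lN_l}$, and there are at most $\prod_l(N_l+1)$ of them. Both quantities are at most $e^{CN}$ after enlarging $C$.

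Let $N':=\sum_lN_l\le CN$, and let $Z'_l$ be the increments of $Z$. Since $\EE|Z'_l|^2\le C^{l+1}/L$, we have $\|\Delta_l+Z'_l\|_{2N'}\le C^{l+1}$. By H\"older's inequality, every retained monomial has $L^2$ norm at most $\prod_lC^{(l+1)N_l}$. Hence $\|P_a(z+Z)\|_2\le e^{CN}$. Differentiation with respect to $z_l$ lowers the degrees and multiplies the sum of the absolute coefficients by at most $2N$, so the same type of bound holds for $\partial_lP_a$. Choosing $c$ with $Cc\le\gamma'$ proves (b).
\end{proof}

\section{Proofs for Section~\ref{sec:est}}

We first record a variance bound. Let $E$ be a stratum and let $P_x$, $x\in E$, be polynomials in variables $z_a(x)$. Each index $a$ specifies a density and a value of $\lambda$, with kernel $K_a$ and level value $m_a\ge\mu$. For $F=\int_E\widehat{P_x}\dd x$, Lemma~\ref{lem:poisson} gives
\[
 \mathsf D_yF=\sum_a\frac1{nm_a}\int_EK_a(x,y)\,\widehat{\partial_aP_x}\dd x.
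\]
The relevant density is at most $2m_a$ on the support of $K_a$. By \eqref{eq:poincare}, Minkowski's inequality, and Lemma~\ref{lem:system}(c),
\begin{equation}\label{eq:variance}
 \sd F\lesssim\sqrt{\frac{\min\{V,L|E|\}}{n\mu}}\ \sum_a\sup_{x\in E}\bigl\|\widehat{\partial_aP_x}\bigr\|_2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sing}]
Each point is resolved at its level for every density. By Lemma~\ref{lem:system}(a), Lemma~\ref{lem:poly} applies with $t=\bar f_i/m^{(i)}$. Each factor of $P_x$ is therefore bounded and has error $O(L^{-2\alpha})$, which proves the bias bound. By Lemma~\ref{lem:poisson} and independence across densities, $\|\widehat{\partial_aP_x}\|_2\le n^{\gamma/2}$. There are $q(l_*+1)$ variables, so \eqref{eq:variance} gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
In this proof, $u$ and $\beta_\lambda$ denote maxima over the $q$ densities. For $2\le k\le k_*$ and large $n$, we have $\lambda_k\le\lambda_*\le L$. Thus all the kernels exist, and
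\[
 |\theta_i-\xi_i|\le\beta_{\lambda_k}\le\beta_{\lambda_*}\le u\le\eta,\qquad
 |\xi_i|\le2u,\qquad|\theta_i|\le3u.
\]

\emph{Step I: bias.}
The estimator of $G_\nu$ is unbiased, because $\Xi^2$ and $\Xi^3$ are independent. For $|\nu|=k\ge2$, Taylor's theorem gives
\[
 |G_\nu(\theta,\xi)-\xi^\nu|\le k^2\beta_{\lambda_k}^2(3u)^{k-2}.
\]
There are at most $(k+1)^q$ multi-indices of order $k$. Sum the errors using \eqref{eq:series}, together with $3u/(8\eta)\le3/8$ for the retained terms and $2u/(8\eta)\le1/4$ for the omitted ones. The pointwise bias is at most a constant times
\begin{equation}\label{eq:pointwise}
 M\bigl(\beta_{\lambda_2}^2+\beta_{\lambda_3}^2u+\beta_{\lambda_*}^2u^2+2^{-k_*}u^{3(p+2)/4}\bigr).
\end{equation}

Both $b(\lambda,m)$ and $w(m)$ decrease in $m$, and $|E|\le V$. Integrating the tails in Lemma~\ref{lem:system}(b) and Proposition~\ref{prop:loc}(b) gives, for fixed $r>0$,
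\[
 \int_E\beta_\lambda^r\lesssim Vb(\lambda,\mu)^r\quad(r<p),\qquad
 \int_Eu^r\lesssim Vw^{r/(p+2)}\quad(r<p+2).
\]
The first three terms in parentheses in \eqref{eq:pointwise} are at most $\beta_{\lambda_*}^\rho$, and $\rho<p$. This proves the bound with $\mathcal B_1$. If $p\ge4$, then $2/p+2/(p+2)<1$. H\"older's inequality then gives
\[
 \int_E\beta_\lambda^2u^r\lesssim Vb(\lambda,\mu)^2w^{r/(p+2)},\qquad r=0,1,2.
\]
Since $\lambda_2\asymp\Lambda^{-2}$ and $\lambda_3\asymp\Lambda^{-1}$, this proves the bound with $\mathcal B_2$.

\emph{Step II: variance.}
Fix $\nu$ with $|\nu|=k\ge2$. The Gaussian variable associated with $\theta_i$ in Lemma~\ref{lem:poisson} has $L^{2k}$ norm at most $D\sqrt{2k/\lambda_k}=\eta\Lambda^{1/(k-1)}$. Hence, for the kernels of order $k$,
\begin{equation}\label{eq:monomial}
 \bigl\|\widehat{\theta^{\nu'}}\bigr\|_2\le(4\eta)^{|\nu'|}\Lambda,\qquad|\nu'|\le k-1.
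\end{equation}
Conditionally on $\Xi^2$, the $\nu$th term of $\widehat T_E$ has mean $\int_Ec_\nu\widehat{G_\nu(\cdot,\xi)}$. By \eqref{eq:variance} and \eqref{eq:monomial}, this conditional mean has standard deviation at most a constant times
\begin{equation}\label{eq:term}
 Mk^22^{-k}\Lambda\sqrt{V/(n\mu)}.
\end{equation}
For a fixed pixelwise constant function $H$, we have $\operatorname{Var}\int_EH\widehat\xi_i\le(nm^{(i)})^{-1}\int_EH^2$. By \eqref{eq:monomial}, the expected conditional variance is thus at most a constant times the square of \eqref{eq:term}. The same inequality for $H$ handles $k=1$, and the term $k=0$ is deterministic. Summing \eqref{eq:term} over $\nu$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:cube}}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Write $r=r_n(a)$. We use $n\tau\ge n^{p/(1+p)}$ and $w(m_0)\le n^{-1+2\gamma}$.

(a) The variance sum is at most
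\[
 r\sum_\mu\mu^\gamma+n^{-1/2}\sum_\mu\mu^{a-1/2}.
\]
The first term is $O(r)$. The second is $O(n^{-1/2})$ if $a>1/2$, and is $\lesssim L\tau^a(n\tau)^{-1/2}\lesssim\varepsilon_n^a$ otherwise.

Since $\mathcal B$ decreases in $\Lambda$, we may bound the bias sum by substituting $\Lambda=\sqrt n\,r\mu^{1/2-a+\gamma}$. For fixed $n$, each term of $\mu^a\mathcal B$ is then a multiple of a power of $\mu$. Its maximum is attained at one of the two endpoints.

At $\mu\asymp\tau$, we have $n\mu^{1+p}\asymp L$ and $\Lambda\gtrsim(n\tau)^{1/2}\tau^\gamma L^{-2a}\ge n^c$. Every term is therefore at most a constant times
\begin{equation}\label{eq:low}
 \tau^ae^{-c\sqrt L}=o(\varepsilon_n^a/L).
\end{equation}

At $\mu\asymp1$, we have $\Lambda\asymp\sqrt n\,r\ge1$. The term $w^{3/4}$ is $o(n^{-1/2}/L)$ for small $\gamma$. If $p<4$, then $\rho/p>1/2$, and $b(\lambda_*,\mu)^\rho\lesssim(L/n)^{\rho/p}$ is also $o(n^{-1/2}/L)$. If $p\ge4$, the inequality $r\ge n^{-4/(4+p)}$ gives
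\[
 b(\Lambda^{-2},\mu)^2\asymp(nr)^{-4/p}\le r,\qquad
 b(\Lambda^{-1},\mu)^2\lesssim n^{-\frac{3p+4}{p(p+4)}},\qquad
 b(\lambda_*,\mu)^2\lesssim(L/n)^{2/p}.
\]
Moreover,
\[
 \frac{3p+4}{p(p+4)}+\frac1{p+2}-\frac4{p+4}=\frac{6p+8}{p(p+2)(p+4)}>0,
 \qquad\frac2p+\frac2{p+2}>\frac4{p+4}.
\]
For small $\gamma$, the second and third terms of $\mathcal B_2$ are consequently $o(r/L)$.

There are $O(L)$ levels, so all terms except the first term of $\mathcal B_2$ sum to $o(r)$. In that remaining term, the exponent of $\mu$ does not depend on $n$. If it is nonzero, the sum is geometric and is $O(r)$ by the endpoint bounds. If it is zero, \eqref{eq:low} applies at every level.

(b) If $a<1+p-\gamma$, the sum is geometric and is $\lesssim\tau^aL^{-2a}=\varepsilon_n^a$. Otherwise it is $\lesssim Lw(m_0)\lesssim n^{-1/2}$.

(c) If $a>1/2$, then
\[
 \mu^{a-1/2}w(m)^{1/2}\lesssim m^{a-1/2}(\tau/m)^{1/2}\lesssim\tau^{\min\{a-1/2,\,1/2\}}\lesssim n^{-2\gamma}
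\]
for small $\gamma$. If $a\le1/2$, the expression in (c) is $\lesssim n^{2\gamma}\tau^a(n\tau)^{-1/2}\lesssim\varepsilon_n^a$.

(d) Again it suffices to check the endpoints. At $\mu\asymp\tau$, we have $\Lambda\ge n^c$, so \eqref{eq:low} holds. At $\mu=m_0$, we have $\mathcal B_1\lesssim(L/n)^{\min\{2/p,\,3/4\}}+w(m_0)^{3/4}$. This is $o(\delta/L)$, because $2/p>a/(1+p)$ and $3/4>1/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:whole}}\label{app:whole}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:whole}]
Write $T=\int f^\alpha$.

\emph{Step I: the roots.}
For $0\le j\le j_*$, call a dyadic cube of side $2^{-j}$ \emph{heavy} if it contains at least $t_j:=C_2n2^{-j(s+d)}$ points of $\Xi^0$. Note that $t_j\ge C_2L$. Let $\omega=n\int_Qf$ be the expected count in such a cube $Q$. If $\omega\ge2t_j$, then $Q$ fails to be heavy with probability at most $e^{-ct_j}$. If $\omega\le t_j/2$, it is heavy with probability at most
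\[
 \omega\,\PP(\operatorname{Poisson}(\omega)\ge t_j-1)\lesssim\omega e^{-ct_j}.
\]
Both probabilities are $\lesssim\omega e^{-ct_j}$, and the values of $\omega$ sum to $n$ in each generation. For large $C_2$, the following therefore holds with probability $1-O(n^{-2})$: the average of $f$ is $\gtrsim2^{-js}$ on every heavy cube of side $2^{-j}$ and $\lesssim2^{-js}$ on every other such cube.

Taylor's theorem and equivalence of norms on $\mathcal P$ give $\sup_Qf\lesssim|Q|^{-1}\int_Qf+2^{-js}$. Thus $f\lesssim2^{-js}$ on non-heavy cubes. Take the maximal heavy cubes as roots. Each has side $1$ or a non-heavy parent, so $f\le m_j$ on roots of side $2^{-j}$ when $B$ is large. The lower bound on their averages and Jensen's inequality give
\begin{equation}\label{eq:volumes}
 m_jV_j\lesssim1,\qquad m_j^\alpha V_j\lesssim T,\qquad
 V_j\gtrsim m_j^p\ \text{ unless }V_j=0.
\end{equation}
The last bound holds because a nonempty $\mathcal X_j$ contains a cube of side $2^{-j}$. The total volume is $\lesssim1/\tau=o(n)$, so this is a root system.

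\emph{Step II: the region outside the roots.}
This region $O$ is a union of non-heavy cubes $Q$ of side $2^{-j_*}$. On each, $f\le m:=m_{j_*}$ and $\int_Qf\lesssim L/n$. Use the kernels of the full cube $A=Q$ at level $j_*$. Step I of the proof of Proposition~\ref{prop:loc} shows that $\beta_{\widetilde\lambda_l}\le4^{-l}$ throughout $Q$. Let $\widehat{P_x}$ estimate $P_{\alpha-1}$ from $\Xi^2$ with these kernels, taking $\gamma'=\gamma$, and put
\[
 \widehat T_O:=\frac{m^{\alpha-1}}n\sum_{X\in\Xi^3\cap O}\widehat{P_X}.
\]
Its mean is $\int_Of\bar f^{\alpha-1}+O(\varepsilon_n^{\alpha-1})=\int_O\bar f^\alpha+O(\varepsilon_n^{\alpha-1})$. The contributions of different cubes are independent, and $\|\widehat{P_x}\|_2\le n^\gamma$. Hence
\[
 \operatorname{Var}\widehat T_O\le m^{2\alpha-2}n^{2\gamma}\sum_Q\Bigl[\Bigl(\int_Qf\Bigr)^2+\frac1n\int_Qf\Bigr]
 \lesssim\tau^{2\alpha-2}n^{2\gamma}\frac Ln\lesssim\varepsilon_n^{2\alpha-2}.
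\]
Let $\widehat T$ be the sum of $\widehat T_O$ and the stratum estimators, clipped to $[0,R^{\alpha-1}]$.

\emph{Step III: the integral.}
By \eqref{eq:volumes}, both $MV$ and $M\sqrt V$ are $\lesssim\mu^{\alpha-1}$. A singular stratum has $|E|\lesssim Vw(\mu)$. Apply Propositions~\ref{prop:sing} and~\ref{prop:reg} and Lemma~\ref{lem:sum}(a)--(c), with $a=\alpha-1$ and $\Lambda=\Lambda_\mu$. Together with Step II, they give $\|\widehat T-T\|_2\lesssim r_n(\alpha-1)$.

\emph{Step IV: the norm.}
Now take $a:=1-1/\alpha$, $\delta:=\varepsilon_n^a+n^{-1/2}$, and $\Lambda:=(B/\mu)^\gamma$. By \eqref{eq:volumes},
\[
 MV=(\mu^\alpha V)^a(\mu^\alpha V)^{1/\alpha}\lesssim T^a\mu^a.
\]
Lemma~\ref{lem:sum}(b) and (d) bound the total bias on the roots by $O(T^a\delta)$. For a nonempty stratum, $\mu^p\lesssim V\lesssim1/\mu$, so
\[
 M\sqrt{V/\mu}=(\mu^\alpha V)^a\mu^{1/2}V^{1/2-a}\lesssim T^a\mu^\kappa,
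 \qquad\kappa:=\min\{a,\tfrac12-p(a-\tfrac12)\}.
\]
The standard deviations therefore sum to at most a constant times
\[
 T^an^{-1/2}\sum_\mu\mu^\kappa\bigl(\mu^{-\gamma}+n^\gamma w(\mu)^{1/2}\bigr).
\]
If $\kappa>0$, then $\mu^\kappa w(\mu)^{1/2}\lesssim\tau^{\min\{\kappa,1/2\}}$, and the sum is $O(1)$ for small $\gamma$. If $\kappa\le0$, then $n^{-1/2}\tau^\kappa\le\tau^{1+p(1-a)}\le\tau$, and the whole expression is $\lesssim T^aLn^\gamma\tau\lesssim T^a\varepsilon_n^a$. Since $\varepsilon_n^{\alpha-1}\le\delta^\alpha$, we conclude that, conditionally on the good events,
\[
 \|\widehat T-T\|_2\lesssim T^a\delta+\delta^\alpha.
\]
Finally,
\[
 |\widehat T^{1/\alpha}-T^{1/\alpha}|\le\min\bigl\{T^{-a}|\widehat T-T|,\ |\widehat T-T|^{1/\alpha}\bigr\}.
\]
Use the first bound if $T\ge\delta^\alpha$. Otherwise use the second bound and Jensen's inequality. In both cases the risk is $O(\delta)$.
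\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

On the cube, fix all densities except one with exponent $\alpha$ to be uniform. On both domains it then suffices to consider $T=\int f^\alpha$.

\subsection{The Classical Terms}

We recall the standard arguments; compare \cite{BM,KKPW}. Take a smooth density $f_0$ that equals a positive constant on $[0,1]^d$, with compact support when $\Omega=\RR^d$. Let $\varphi\ne0$ be smooth, supported in $(0,1)^d$, and of integral zero. All densities below lie in $\mathcal H(\Omega)$ when $R_0$ is large.

The function $t\mapsto T(f_0+t\varphi)$ has zero first derivative and nonzero second derivative at $0$. Its derivative is therefore nonzero at some small fixed $t_0$. The densities at $t_0$ and $t_0+n^{-1/2}$ have Kullback--Leibler divergence $O(1/n)$. Le Cam's two-point method gives the lower bound $n^{-1/2}$ for both $T$ and $T^{1/\alpha}$.

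Next, partition $[0,1]^d$ into cubes of side $h$ with corners $x_i$. Add $h^s\sum_i\sigma_i\varphi((x-x_i)/h)$ to $f_0$, with independent uniform signs $\sigma_i$. For every choice of signs, $T$ changes by an amount of order $h^{2s}$ with the sign of $\alpha-1$. The $\chi^2$ divergence of the mixture of sample laws from $f_0^{\otimes n}$ satisfies
\[
 1+\chi^2=\EE\Bigl(1+ch^{2s+d}\sum_i\sigma_i\sigma_i'\Bigr)^n\le\exp(Cn^2h^{4s+d}),
\]
where $\sigma'$ is an independent copy of $\sigma$. Taking $h$ to be a small multiple of $n^{-2/(4s+d)}$ gives the lower bound $n^{-4s/(4s+d)}$ for $T$.

\subsection{The Contribution of Small Densities}

\begin{lem}[Moment-matching priors]\label{lem:priors}
Let $\alpha>0$ be a non-integer and $N\ge1$. There are random variables $U^+,U^-\in[0,1]$ with the same moments up to order $N$ such that
\[
 \EE U^\pm\lesssim N^{-2},\qquad\EE(U^\pm)^\alpha\lesssim N^{-2\alpha},\qquad
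 |\EE(U^+)^\alpha-\EE(U^-)^\alpha|\gtrsim N^{-2\alpha}.
\]
\end{lem}

\begin{proof}
Let $k:=\lceil\alpha\rceil+1$, let $\mathsf T_N$ be the Chebyshev polynomial, and put
\[
 W(t):=\mathsf T_N(1-2t)\prod_{i=0}^k\Bigl(N^2t-\frac i{8k}\Bigr).
\]
The zeros of the first factor are $t_i=\sin^2((2i-1)\pi/(4N))\asymp(i/N)^2$, and they are at least $1/(4N^2)$. Thus all zeros of $W$ are simple and lie in $[0,1]$. Give each zero $t$ the weight $\omega(t):=N^2/W'(t)$. Partial fractions and expansion at infinity give
\[
 \sum_t\frac{\omega(t)}{z-t}=\frac{N^2}{W(z)},\qquad
 \sum_t\omega(t)t^r=0\quad(r=0,\ldots,N+k-1).
\]
At $t_i$, the derivative of the first factor has size $\gtrsim N^2/i$ and the product has size $\asymp i^{2k+2}$. Hence $|\omega(t_i)|\lesssim i^{-2k-1}$. At the other zeros, $\mathsf T_N(1-2t)\ge1-2N^2t\ge3/4$, so $|\omega(t)|\lesssim1$. It follows that
\[
 \sum_t|\omega(t)|\,t^r\lesssim N^{-2r},\qquad r\in\{0,1,\alpha\}.
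\]

For $t\ge0$ we have $t^\alpha=c_\alpha\int_0^\infty t^{\lceil\alpha\rceil}y^{\alpha-\lceil\alpha\rceil}(t+y)^{-1}\dd y$, with $c_\alpha>0$. The function $(t^{\lceil\alpha\rceil}-(-y)^{\lceil\alpha\rceil})/(t+y)$ is a polynomial in $t$ that is annihilated by the weights. Since $W(-y)$ has constant sign for $y>0$,
\[
 \Bigl|\sum_t\omega(t)t^\alpha\Bigr|=c_\alpha\int_0^\infty\frac{N^2y^\alpha}{|W(-y)|}\dd y\gtrsim N^{-2\alpha}.
\]
The last step uses $|W(-y)|\lesssim1$ for $0<y\le N^{-2}$. The positive and negative parts of $\omega$ have the same bounded mass. Multiply both by a small constant and place the remaining probability at zero to obtain the laws of $U^\pm$.
\end{proof}

\begin{proof}[Completion of the lower bounds in Theorems~\ref{thm:cube} and~\ref{thm:whole}]
Let $N:=\lceil15L\rceil$ and $h:=\tau^{1/s}$, so that $n\tau h^d=L$. Fix a smooth nonzero $\psi$ supported in $(0,1)^d$ with $0\le\psi\le1/2$. Choose $J$ disjoint cubes of side $h$, with corners $x_i$ and total volume $V=Jh^d$. On $[0,1]^d$, place them in one half of the cube, with $V\asymp1$. On $\RR^d$, take $V$ to be a small multiple of $1/\varepsilon_n$. In both cases $n^c\le J\lesssim nL$. Define
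\[
 f_U:=f_*+\tau\sum_{i=1}^JU_i\,\psi\bigl((\cdot-x_i)/h\bigr),
\]
where the $U_i$ are independent copies of $U^+$ under one prior and of $U^-$ under the other.

The sum has the same expected mass under both priors. This mass is $O(V\varepsilon_n)$ and may be assumed to be at most $1/2$. Let $f_*$ be a smooth nonnegative function supported away from the $J$ cubes, with mass chosen so that $S:=\int f_U$ has mean $1$. On the cube it is a multiple of a fixed density. On $\RR^d$ we dilate it so that $f_*\le\varepsilon_n$, which gives $\int f_*^\alpha\le\varepsilon_n^{\alpha-1}$. Since $S\ge1/2$, the density $f_U/S$ belongs to $\mathcal H(\Omega)$ when $R\ge R_0(s,d)$.

\emph{Indistinguishability.}
Consider a Poisson process of intensity $2nf_U$. Its counts in the $J$ cubes are sufficient for $U$. They are conditionally independent Poisson variables with means $\lambda U_i$, where $\lambda=2L\int\psi\le L$. Expanding the Poisson probabilities in powers of $U_i$ and cancelling the matched moments bounds the total variation distance between the two mixtures by
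\[
 J\sum_{k>N}\frac{(2L)^k}{k!}\le J\sum_{k>N}e^{-k}=o(1).
\]
We also have $\sd S\le\tau h^d\sqrt J=o(1)$. With probability tending to one, the process thus has at least $n$ points and supplies an i.i.d.\ sample of size $n$ from $f_U/S$.

\emph{Separation.}
The supports are disjoint, so
\[
 \int f_U^\alpha=\int f_*^\alpha+V\tau^\alpha\Bigl(\int\psi^\alpha\Bigr)\frac1J\sum_iU_i^\alpha.
\]
The average has standard deviation at most $J^{-1/2}=o(N^{-2\alpha})$. By Lemma~\ref{lem:priors}, $\int f_U^\alpha$ concentrates under the two priors, up to $o_\PP(V\varepsilon_n^\alpha)$, at two values that differ by $\gtrsim V\varepsilon_n^\alpha$.

On the cube we may assume $\varepsilon_n^\alpha\ge n^{-1/2}$, since otherwise the classical bound suffices. Then $\sd S\lesssim\sqrt{\tau L/n}=o(\varepsilon_n^\alpha)$, so dividing by $S$ preserves a separation of order $\varepsilon_n^\alpha$.

On $\RR^d$, both values are $O(\varepsilon_n^{\alpha-1})$ and their difference has the same order. Since $S\to1$ in probability, normalization again preserves the separation. The $\alpha$th roots of the two values differ by $\gtrsim\varepsilon_n^{1-1/\alpha}$.

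In each case, an estimator whose maximal risk is of smaller order than the separation, along any subsequence, would distinguish the two mixtures with error tending to zero. This contradicts the total variation bound and completes the proofs.
\end{proof}

\end{document}
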